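# The query complexity of active multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active multiple testing, each hypothesis has a cheap proxy p-value that cannot be trusted and a valid p-value that is expensive to query. Existing methods that tolerate arbitrary proxies query nearly every hypothesis that they reject. We ask how many queries a given number of discoveries really requires. Consider all procedures that control the false discovery rate (FDR) for independent null p-values and arbitrary proxies. For each joint distribution of proxy and true p-value, we show that the least cost of making $dK$ discoveries among $K$ hypotheses is $(B(d)+o(1))K$, for an explicit function $B$. One procedure attains this cost without knowing the distribution. There is also a phase transition: below a critical value of $d$, the optimal cost stays bounded as $K$ grows. For finitely supported distributions, we find how this bounded cost diverges at the critical value, including the constant. Finally, when the proxies are exact, $\lceil 1/\alpha\rceil$ queries are necessary and sufficient to reproduce long Benjamini–Hochberg discovery lists at every level below the FDR target $\alpha$.

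## 1 Introduction

A large screen often has two sources of evidence about each hypothesis: a prediction that costs almost nothing, and an experiment or computation that yields a valid test. Xu, Wang, Wasserman, Roeder and Ramdas (2025) showed how to combine them without any assumption on the predictions. Their *active* p-values and e-values query the true statistic at random, and do so more often when the proxy looks promising.

The savings come almost entirely from hypotheses that are not rejected, so each discovery still costs about one query. Yet the FDR is a statement about a list, and a list can be checked by sampling from it. This suggests our question: *given how well the proxies predict the true p-values, what is the least number of queries with which any procedure can make a prescribed number of discoveries?*

Our setting is the following. There are $K$ hypotheses with proxies $Q_i\in[0,1]$ and true p-values $P_i\in[0,1]$, and $\mathcal N$ is the set of nulls. A procedure sees all the proxies and has its own independent randomness. It queries true p-values one at a time, and then outputs a discovery set $\mathcal R$. We write $\mathcal T$ for the set of queried hypotheses.

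Fix $\alpha\in(0,1)$. A procedure is **valid** if
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}(\mathcal R)]\le\alpha,\qquad \mathrm{FDP}(\mathcal R):=\frac{|\mathcal R\cap\mathcal N|}{|\mathcal R|\vee1},$$
whenever the null p-values are independent and superuniform. The proxies and the non-null p-values may depend on the null p-values in any way.

To measure cost, we draw the pairs $(Q_i,P_i)$ i.i.d. from a law $\nu$, and write $\nu f=\mathbb E_\nu[f(Q,P)]$. A sequence of procedures **attains** the yield $d\in(0,1)$ under $\nu$ if $\mathbb P(|\mathcal R|\ge dK)\to1$. Validity is always required at every $K$, whether or not the data come from $\nu$.

**Outline.** The rest of this section introduces our procedure and describes the results. Section 2 proves that the procedure is valid. Section 3 determines the optimal number of queries for a general $\nu$, and Section 4 treats exact proxies, for both p-values and e-values. The longer proofs are in Appendix A.

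### 1.1 Audited triage: checking a list by sampling from it

One cannot simply estimate the proportion of nulls in a list from a sample of its p-values, because the proxies may have picked out the nulls with the smallest p-values. However, the proxies cannot change how many such nulls exist. Our construction uses this fact.

A **rule** is a tuple $(A,S,t,\lambda)$, where $A,S\subseteq[0,1]$ are disjoint Borel sets, $t\in[0,1]$ and $\lambda\in[0,1)$. It treats a hypothesis in one of three ways:

- If $Q_i\in A$, it lists the hypothesis without a query.
- If $Q_i\in S$, it queries the hypothesis and lists it when $P_i\le t$.
- Otherwise, it drops the hypothesis.

Its listing indicator, query indicator and *charge* are
$$\phi=\mathbf 1\{q\in A\}+\mathbf 1\{q\in S,\,p\le t\},\qquad h=\mathbf 1\{q\in S\},$$
$$Y=\frac{t\,\mathbf 1\{p>\lambda\}}{1-\lambda}+\mathbf 1\{q\in A,\,p>t\}.$$
Summed over hypotheses, the first term of $Y$ is Storey's (2002) estimate of the number of null p-values below $t$. The second term counts an unqueried listing as false whenever its true p-value exceeds $t$.

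A **design** is a finite mixture of rules. Its functions $\phi,h,Y$ are the mixture averages, and $C$ denotes the mixture average of $1+t/(1-\lambda)$. Thus $0\le Y\le C$. A design is **blind** if all of its rules have $S=\emptyset$.

We check the total charge with a **branching audit**. It has parameters $\kappa,\tau>0$ and uses a coin of unknown bias.

1. Start by owing a geometric number of tosses with mean $1/\kappa$.
2. After each head, owe an additional geometric number of tosses with mean $1/\tau$.
3. Pass as soon as no tosses are owed.

The geometric variables are independent and supported on $\{0,1,\dots\}$.

> **Algorithm 1 (audited triage with target yield $d$).** Let $\epsilon_K=K^{-1/3}$ and $\delta_K=3\exp(-2K^{1/3})$.
>
> 1. Choose a design in any way, possibly after preliminary queries.
> 2. Independently for each hypothesis, draw a rule from the design and apply it. Let $L$ be the resulting list.
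> 3. Set $\kappa=(\alpha-\delta_K)d$ and $\tau=\kappa-2C\epsilon_K$. If $|L|<dK$ or $\tau\le0$, output $\emptyset$.
> 4. Run the branching audit with parameters $(\kappa/C,\tau/C)$. To toss the coin, draw $i$ uniformly from $[K]$, query it, and declare heads with probability $Y(Q_i,P_i)/C$. Output $L$ if the audit passes, and $\emptyset$ otherwise.

An audit that never passes need not run forever. Once all p-values have been queried, the conditional probability of eventually passing is known, and one last draw settles the outcome. We use this convention for every audit below.

### 1.2 Overview of the results

Procedures built from one active p-value per hypothesis need at least $(1-\alpha-o(1))dK$ queries to make $(d+o(1))K$ discoveries (Proposition 1). Over all valid procedures, the answer has three parts.

1. *The leading term.* The optimal cost is $(B(d)+o(1))K$, where $B(d)$ is the value of a linear program over designs (Theorem 4).
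2. *A phase transition.* Below a critical yield $d_0$, the optimal cost is bounded in $K$ (Theorem 5).
3. *The critical law.* For finitely supported $\nu$, this bounded cost typically grows like $1/(d_0-d)$, and we identify the sharp constant (Theorem 6). Estimating the mean charge to the accuracy needed would instead take on the order of $1/(d_0-d)^2$ queries.

**Related work.** The closest work is that of Xu et al. (2025) and of Kuang, Gang and Xia (2025). The latter impose an exact budget, and prove optimality and admissibility within a class of per-hypothesis active statistics. We optimize over all adaptive procedures, which can reduce the cost by a factor of order $K$.

Certifying unlabeled items from a labeled sample is well studied when a query reveals the ground truth (Jain and Jamieson, 2019; Kang et al., 2020; Jin and Candès, 2023; Polat et al., 2026). Ma and Zhao (2026) give query lower bounds for auditing a surrogate's top choice. In our problem a query reveals only a p-value, so the nulls remain unidentified even after every query is made.

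Several ingredients are classical. Bounding a defect rate times an acceptance probability is the average outgoing quality criterion of Dodge and Romig (1959). The branching audit is a Bernoulli factory, and both geometric offspring and a cost inversely proportional to a gap appear in Huber (2016). Our variance reduction is Neyman (1934) allocation, whose counterpart in active inference was developed by Zrnic and Candès (2024). The change of measure in Lemma 9 follows Wald (1947) and Kaufmann, Cappé and Garivier (2016).

## 2 The validity of audited triage

### 2.1 Active p-values query nearly every discovery

We first show why a new construction is needed. Suppose that a querying scheme returns $\tilde P_1,\dots,\tilde P_K$, and that $\tilde P_i$ is superuniform for $i\in\mathcal N$ under every distribution allowed above. This covers the arbitrary-dependence active p-values of Xu et al. and Kuang et al., as well as the Proxy-Filter of Xu et al.

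**Proposition 1.** *Let $\mathcal R$ be the output of the Benjamini–Hochberg (BH) procedure at level $\alpha$ on such p-values. For every $k\in[K]$,*
$$\mathbb E\big[|\mathcal R\setminus\mathcal T|\,\mathbf 1\{|\mathcal R|\le k\}\big]\le\alpha k .$$

*Proof.* Fix the inputs and an index $i$. Replace $P_i$ by $1$ and regard $i$ as the only null. This deterministic distribution is allowed, so $\tilde P_i$ is superuniform under it. The replacement does not affect runs that never query $i$. Hence $\mathbb P(i\notin\mathcal T,\tilde P_i\le s)\le s$ for the original inputs, whether or not $i$ is null. Take $s=\alpha k/K$ and sum over $i$. ∎

### 2.2 FDR control under arbitrary proxies

**Lemma 2.** *If the coin has bias $D$, the branching audit passes with probability $\kappa/(\kappa+(D-\tau)_+)$. If $D<\tau$, its expected number of tosses is $\tau/(\kappa(\tau-D))$.*

*Proof.* Regard each owed toss as an individual in a Galton–Watson process. The audit passes exactly when the process dies out. A geometric variable $G$ with mean $1/\tau$ satisfies $\mathbb E[(1-z)^G]=\tau/(\tau+z)$. The survival probability of one individual is therefore the largest solution in $[0,1]$ of $z=Dz/(\tau+z)$, which is $z=(D-\tau)_+$. Averaging $(1-z)^G$ over the initial population gives the first claim. The mean number of offspring is $D/\tau$, which gives the second. ∎

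Write $\bar Y=K^{-1}\sum_iY(Q_i,P_i)$ and $\xi=\bar Y-\tau$. By Lemma 2, given the data and Steps 1–3, Step 4 passes with probability
$$\kappa/(\kappa+\xi_+).\tag{1}$$
When $\xi<0$, it makes at most $C/|\xi|$ queries in expectation.

**Theorem 3.** *Algorithm 1 is valid. It remains valid if Step 4 is replaced by any audit whose conditional probability of passing is at most (1).*

*Proof.* We may assume $\delta_K<\alpha$, since otherwise the output is empty. Let $M(t)=\#\{i\in\mathcal N:P_i\le t\}$.

The DKW inequality (Massart, 1990) states that the empirical c.d.f. of $n$ independent uniforms deviates from the identity by more than $x$ with probability at most $2e^{-2nx^2}$. Couple the null p-values with smaller independent uniforms. Outside an event of probability $2\delta_K/3$, we get $M(t)\le|\mathcal N|t+K\epsilon_K$ for all $t$. Applying this at $\lambda$ gives $|\mathcal N|(1-\lambda)\le\#\{i:P_i>\lambda\}+K\epsilon_K$. Hence, for all $t$ and $\lambda$,
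$$M(t)\le\frac{t\,\#\{i:P_i>\lambda\}}{1-\lambda}+\Big(1+\frac t{1-\lambda}\Big)K\epsilon_K.\tag{2}$$

Using the rule drawn for hypothesis $i$, define
$$I_i=\mathbf 1\{i\in\mathcal N,P_i\le t\}+\mathbf 1\{Q_i\in A,P_i>t\}.$$
Then $|L\cap\mathcal N|\le\sum_iI_i$. Given the data and the design, the $I_i$ are independent Bernoulli variables. By Hoeffding's inequality, their sum exceeds its conditional mean by more than $K\epsilon_K$ with probability at most $\delta_K/3$. When (2) holds, that mean is at most $K(\bar Y+C\epsilon_K)$.

Thus, outside an event of probability $\delta_K$, any list that reaches Step 4 satisfies
$$\mathrm{FDP}(L)\le(\bar Y+2C\epsilon_K)/d=(\kappa+\xi)/d .$$
Multiplying by (1) gives $\mathrm{FDR}\le\delta_K+\kappa/d=\alpha$. ∎

## 3 The optimal number of queries

### 3.1 The leading term

Call $d$ **feasible** for $\nu$ if some design has $\nu\phi>d$ and $\nu Y<\alpha d$. Define
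$$B(d)=\inf\{\nu h:\ \nu\phi\ge d,\ \nu Y\le\alpha d\},$$
where the infimum is over designs.

This linear program has an explicit dual. Let
$$\pi=\inf_{0\le\lambda<1}\frac{\nu(P>\lambda)}{1-\lambda},\qquad \mu_t(q)=\nu(P\le t\mid Q=q).$$
For $x,y\ge0$, the supremum of $\nu(x\phi-yY-h)$ over rules is
$$\Gamma(x,y)=\sup_{t\in[0,1]}\Big\{\mathbb E\max\big[\,0,\ \ x\mu_t(Q)-1,\ \ x-y(1-\mu_t(Q))\,\big]-y\pi t\Big\}.\tag{3}$$
The triples $(\nu\phi,\nu Y,\nu h)$ form a convex subset of $\mathbb R^3$, and feasibility is Slater's condition. For feasible $d$, Lagrange duality therefore gives
$$B(d)=\max_{x,y\ge0}\{(x-\alpha y)d-\Gamma(x,y)\}.\tag{4}$$

Feasibility holds if some $t$ has $\nu(P\le t)>d$ and $\pi t<\alpha\,\nu(P\le t)$. To see this, mix a rule that queries everything with the empty rule $(\emptyset,\emptyset,0,0)$. In other words, it is enough that adaptive BH on all the true p-values reaches the yield $d$ with some room to spare.

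**Theorem 4.**

*(i) For every law $\nu$, valid procedure, $k\in[K]$ and $x,y\ge0$,*
$$\mathbb E|\mathcal T|\ \ge\ k\{x\,\mathbb P(|\mathcal R|\ge k)-\alpha y\}-K\,\Gamma(x,y).$$
*Consequently, if $d$ is feasible, any valid procedures that attain $d$ satisfy $\liminf_K\mathbb E|\mathcal T|/K\ge B(d)$.*

*(ii) There is a version of Algorithm 1, depending only on $(\alpha,d,K)$, that attains $d$ with $\mathbb E|\mathcal T|/K\to B(d)$ under every $\nu$ for which $d$ is feasible.*

The proof is in Appendix A.2. It requires no smoothness or monotonicity of $\nu$.

**Which hypotheses should be queried?** The three entries of the maximum in (3) are the payoffs for dropping, querying, and listing without a query. They are affine in $\mu_t(q)$, with slopes $0$, $x$ and $y$, and querying can be best only if $y>x$.

Suppose that $\mu_t(q)$ decreases in $q$. Then the best rule at threshold $t$ lists the smallest proxies without a query, queries a middle band, and drops the rest. By contrast, the arbitrary-dependence active p-value of Xu et al. queries the smallest proxies most often.

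### 3.2 A phase with boundedly many queries

Define the **margin** of the yield $d$ by
$$\Delta(d)=\alpha-\rho_\nu(d),\qquad \rho_\nu(d)=\inf\{\nu Y/d:\text{ blind designs with }\nu\phi\ge d\}.$$
Let $n^*(d)$ be the infimum of $\limsup_K\mathbb E|\mathcal T|$ over all sequences of valid procedures that attain $d$ under $\nu$. These procedures may be tuned to $\nu$.

**Theorem 5.** *If $\Delta(d)>0$, then $n^*(d)<\infty$. If $\Delta(d)<0$ and $d$ is feasible, then $B(d)\ge d|\Delta(d)|$, so on the order of $K$ queries are necessary.*

*Proof.* Suppose $\Delta(d)>0$, and take a blind design with $\nu\phi\ge d$ and $\nu Y<\alpha d$. Give a small weight to the rule $([0,1],\emptyset,0,0)$, which lists everything, so that both inequalities are strict.

Run Algorithm 1 with this design. Outside an event of exponentially small probability, $|L|\ge dK$ and $\xi\le-(\alpha d-\nu Y)/2$. The audit then passes almost surely, after at most $2C/(\alpha d-\nu Y)$ queries in expectation. The exceptional event contributes $o(1)$ to the cost, since $|\mathcal T|\le K$.

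For the second claim, take any design allowed in the definition of $B(d)$, and move $S$ into $A$ in each of its rules. The new design is blind, $\nu\phi$ does not decrease, and $\nu Y$ increases by at most $\nu h$. Hence $d\rho_\nu(d)\le\alpha d+B(d)$. ∎

The function $d\Delta(d)$ is concave, because designs can be mixed. Suppose that $\Delta$ is positive somewhere in $(0,1)$, but not everywhere. Then it changes sign at a unique **critical yield** $d_0\in(0,1)$, and $|\Delta(d)|\asymp|d-d_0|$ near $d_0$.

### 3.3 The cost near the critical yield

For a charge $Y$, let $\sigma(Y)=\mathbb E_\nu\sqrt{\operatorname{Var}(Y\mid Q)}$. Define
$$V(d)=\inf\left\{\frac{\sigma(Y)^2}{2\alpha d\,(\alpha d-\nu Y)}:\text{ blind designs with }\nu\phi\ge d,\ \nu Y<\alpha d\right\}.$$

**Theorem 6.** *Let $\nu$ have finite support and a critical yield $d_0\in(0,1)$. As $d\uparrow d_0$,*
$$V(d)-O(1)\ \le\ n^*(d)\ \le\ V(d)+o(1/\Delta(d)).$$
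*If $\nu(P=1\mid Q=q)>0$ for every proxy value $q$, then $n^*(d)\sim V(d)\asymp1/(d_0-d)$.*

The proof is in Appendix A.3. Finite support covers, for example, permutation p-values with binned proxies. The procedures remain valid for all allowed distributions, discrete or not.

The exponent is $1$ because the FDR is an expectation. A list whose FDP exceeds $\alpha$ by about $\Delta$ only has to be refused with probability of order $\Delta$. Each query carries information of order $\Delta^2$ about such an excess.

## 4 Exact proxy p-values and e-values

When the proxies happen to be exact, we can solve the problem for every fixed integer budget $m\ge1$.

Call a level $a\in(0,1)$ **reproducible** if there is a $k_0$ such that, for every $K$, some valid procedure has the following property. Whenever $\mathbf Q=\mathbf P$ and BH at level $a$ makes at least $k_0$ discoveries, the procedure outputs exactly those discoveries and makes at most $m$ queries in expectation. Let $a_P(m)$ be the supremum of the reproducible levels, with $\sup\emptyset=0$.

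Define $a_E(m)$ in the same way for proxy e-values $F_i$, true e-values $E_i$ and the e-BH procedure of Wang and Ramdas (2022), which is BH applied to the reciprocals $1/E_i$. Here validity means $\mathrm{FDR}\le\alpha$ whenever $\mathbb E[E_i]\le1$ for $i\in\mathcal N$, under **arbitrary dependence**.

**Theorem 7.** *Let $c_m=m^m/(m+1)^{m+1}$. If $c_m\ge\alpha$, then $a_P(m)=a_E(m)=0$. Otherwise,*
$$a_P(m)=\begin{cases}(\alpha/c_m)^{1/(m+1)}-1,&m<1/\alpha,\\ \alpha,&m\ge1/\alpha,\end{cases}\qquad\qquad a_E(m)=\frac{\alpha-c_m}{1-c_m}.$$
*In particular, $a_P(m)=\alpha$ if and only if $m\ge1/\alpha$.*

The proof is in Appendix A.4. Since $k_0$ does not depend on $K$, the theorem also covers sparse problems. At $\alpha=0.05$, the formulas give the following values.

| $m$ | 6 | 7 | 10 | 15 | 20 | 100 |
|---|---|---|---|---|---|---|
| $a_P(m)$ | 0 | 0.0023 | 0.0328 | 0.0477 | 0.05 | 0.05 |
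| $a_E(m)$ | 0 | 0.0010 | 0.0155 | 0.0269 | 0.0326 | 0.0465 |

## 5 Conclusion

FDR control with untrusted proxies does not require a query for each discovery. We determined the leading term of the optimal cost for every joint law, showed that the cost is bounded below a critical yield, and found its sharp rate of divergence there.

Two limitations remain. The critical law is proved only for finitely supported $\nu$. Also, the bounded-cost procedures of Section 3 are tuned to $\nu$, while our procedure that learns $\nu$ is only shown to use $o(K)$ queries in that phase. We do not know the exact price of learning $\nu$ there.

## A Proofs

We use the following case of Sion's (1958) minimax theorem. Let $f(a,b)$ be affine and continuous in each variable, with $a$ in a compact convex set and $b$ in a convex set. Then $\max_a\inf_bf=\inf_b\max_af$.

### A.1 Least favorable nulls

The law $\nu$ does not specify which hypotheses are null, so our lower bounds are free to choose them. Let $\mathcal L(\nu)$ be the set of Borel functions $\ell:[0,1]^2\to[0,1]$ such that $\nu(\ell\,\mathbf 1\{P\le t\})\le\pi t$ for all $t\in[0,1]$.

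**Lemma 8.**

*(a) For each $\ell\in\mathcal L(\nu)$, there is a function $\ell'$ with $\ell\le\ell'\le1$ and the following property. Draw the pairs i.i.d. from $\nu$, and independently declare each $i$ null with probability $\ell'(Q_i,P_i)$. Then every valid procedure has $\mathrm{FDR}\le\alpha$.*

*(b) For each Borel $\psi:[0,1]^2\to[0,1]$ and $\epsilon>0$, there is a step function $z\mapsto t_z\in[0,1]$ such that*
$$\int_0^1\{\pi t_z+\nu(\psi>z,\,P>t_z)\}\,dz\ \le\ \max_{\ell\in\mathcal L(\nu)}\nu(\ell\psi)+\epsilon.$$

*Proof.* (a) Since $\nu\ell\le\pi\le1$, we can choose $s,\theta\in[0,1]$ so that
$$\ell'=\ell+(1-\ell)\big(\mathbf 1\{p>s\}+\theta\,\mathbf 1\{p=s\}\big)$$
has mean $\pi$. For $t<s$, the constraint $\nu(\ell'\mathbf 1\{P\le t\})\le\pi t$ is inherited from $\ell$. For $t\ge s$, its left side equals $\pi-\nu(P>t)$, which is at most $\pi t$ by the definition of $\pi$.

Given the null set, the null p-values are therefore independent and superuniform. (If $\pi=0$, there are no nulls.) Apply validity conditionally on the null set and take expectations.

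(b) Let $w$ range over the finite sums $\sum_jc_j\mathbf 1_{[0,t_j]}$ with $c_j\ge0$. Let $\ell$ range over all $[0,1]$-valued functions, which form a weakly compact subset of $L^2(\nu)$. Consider
$$\nu\big(\ell\,(\psi-w(P))\big)+\pi\int_0^1w .$$
Its infimum over $w$ is $\nu(\ell\psi)$ if $\ell\in\mathcal L(\nu)$, and $-\infty$ otherwise. The minimax theorem gives
$$\max_{\ell\in\mathcal L(\nu)}\nu(\ell\psi)=\inf_w\Big\{\pi\int_0^1w+\nu(\psi-w(P))_+\Big\}.$$

Take $w$ within $\epsilon$ of the infimum. Truncating $w$ at $1$ does not increase the objective, so we may assume $w\le1$. Let $t_z=\max\{p:w(p)>z\}$, with $\max\emptyset=0$. Then
$$\int_0^1w=\int_0^1t_z\,dz\qquad\text{and}\qquad(\psi-w(p))_+\ge\int_0^1\mathbf 1\{\psi>z,\,p>t_z\}\,dz,$$
which proves the claim. ∎

### A.2 Proof of Theorem 4

**Part (i).** Let $\mathcal R'$ be a uniformly random $k$-subset of $\mathcal R$ if $|\mathcal R|\ge k$, and let it be empty otherwise. For a valid procedure, $\mathbb E|\mathcal R'\cap\mathcal N|\le\alpha k$.

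Fix $(Q_i,P_i)=(q,p)$, and average over the other pairs, the internal randomness and a uniform choice of $i$. Define:

- $\psi(q,p)$, the probability that $i\in\mathcal R'$;
- $u(q)$, the probability that $i\in\mathcal R'\setminus\mathcal T$;
- $b(q)$, the probability that $i\in\mathcal T$.

The last two do not depend on $p$, because a run does not depend on $P_i$ until it queries $i$. Moreover,
$$u\le\psi\le u+b\le1,\qquad K\,\nu b=\mathbb E|\mathcal T|,\qquad K\,\nu\psi=k\,\mathbb P(|\mathcal R|\ge k).$$

In the model of Lemma 8(a), $\mathbb E|\mathcal R'\cap\mathcal N|=K\nu(\ell'\psi)$. Hence $\nu(\ell\psi)\le\alpha k/K$ for every $\ell\in\mathcal L(\nu)$. With $t_z$ from Lemma 8(b), it follows that $x\,\nu\psi-\nu b-y(\alpha k/K+\epsilon)$ is at most
$$\int_0^1\Big\{\mathbb E\big[\mathbf 1\{\psi>z\}(x-y\mathbf 1\{P>t_z\})-\mathbf 1\{u\le z<u+b\}\big]-y\pi t_z\Big\}\,dz .$$

Condition on $Q=q$ inside the expectation, and write $\mu=\mu_{t_z}(q)$. There are three cases.

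- If $z<u(q)$, the conditional expectation is $x-y(1-\mu)$.
- If $z\ge u(q)+b(q)$, it is $0$.
- Otherwise, it is at most $x\mu+(x-y)_+(1-\mu)-1$. This equals either $x\mu-1$ or $x-y(1-\mu)-1$.

Each value is at most the maximum in (3), so the integral is at most $\Gamma(x,y)$. Letting $\epsilon\downarrow0$ proves the inequality. For the consequence, take $k=\lceil dK\rceil$ and use (4).

**Part (ii).** Call a design *rational* if its weights and its values of $t$ and $\lambda$ are rational, and its sets are finite unions of intervals with rational endpoints. There are countably many such designs. Their triples $(\nu\phi,\nu Y,\nu h)$ are dense among those of all designs: approximate $t$ and $\lambda$ from the right, the sets in measure, and then the weights.

Fix an enumeration of the rational designs. Let $\mathcal D_K$ consist of those among the first $\lfloor\log K\rfloor$ that have $C\le\log K$. In Step 1, query the first $\lceil\sqrt K\rceil$ hypotheses, and let $\hat\nu$ be their empirical law. Choose the design in $\mathcal D_K$ that minimizes $\hat\nu h$ subject to
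$$\hat\nu\phi\ge d+3K^{-1/8},\qquad\hat\nu Y\le\alpha d-3K^{-1/8}.$$
If there is none, output $\emptyset$. This procedure is valid by Theorem 3.

For the analysis, draw the rules of Step 2 in advance for every design in $\mathcal D_K$. For each design, consider the three pilot averages, the average $\bar Y$, and the fractions of hypotheses listed and queried in Step 2. By Hoeffding's inequality and a union bound, with probability tending to one, all of these are within $K^{-1/8}$ of their means. We work on this event, since its complement contributes $o(K)$ to the cost.

Fix $\eta>0$. By feasibility, convexity and density, some rational design has $\nu\phi>d$, $\nu Y<\alpha d$ and $\nu h<B(d)+\eta$. For large $K$, it belongs to $\mathcal D_K$ and meets the empirical constraints. The chosen design therefore makes at most $(B(d)+\eta+o(1))K$ queries in Step 2.

The chosen design also has $|L|\ge dK$ and $\bar Y\le\alpha d-K^{-1/8}$. Hence $\xi\le-K^{-1/8}/2$ for large $K$. The audit passes almost surely, after at most $2K^{1/8}\log K$ queries in expectation. Letting $\eta\downarrow0$ and using part (i) completes the proof. ∎

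### A.3 Proof of Theorem 6

We begin with a change of measure. Write $\nu_q$ for the conditional law of $P$ given $Q=q$.

**Lemma 9.** *Let $\nu$ and $\nu'$ have the same finite support and the same $Q$-marginal. If $J>0$ and $\mathrm{KL}(\nu_q\|\nu'_q)\le J$ for every $q$, then $n^*(d)\ge J^{-1}\log(\rho_{\nu'}(d)/\alpha)$.*

*Proof.* Write $\rho'=\rho_{\nu'}(d)$. We may assume $\rho'>\alpha$.

Let $u(q)\in[0,1]$ satisfy $\nu'u=d$, and apply Lemma 8(b) to $\nu'$ with $\psi=u$. For $z$ uniform on $(0,1)$, the rules $(\{u>z\},\emptyset,t_z,\lambda)$ form a blind design with $\nu'\phi=d$. Optimizing over $\lambda$ gives $\max_{\ell\in\mathcal L(\nu')}\nu'(\ell u)\ge d\rho'$. By the minimax theorem, a single $\ell$ satisfies this bound for all such $u$.

Let $\bar\ell(q)=\mathbb E_{\nu'}[\ell\mid Q=q]$. The proxy frequencies converge. Hence the smallest average of $\bar\ell(Q_i)$ over sets of at least $dK$ indices is at least $\rho'-o_P(1)$.

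Take valid procedures that attain $d$ under $\nu$ with bounded expected cost. The event $\mathcal E=\{|\mathcal R|\ge dK,\ |\mathcal T|\le\sqrt K\}$ then has $\mathbb P_\nu(\mathcal E)\to1$.

Under $\nu'$, label the nulls as in Lemma 8(a). Condition on the transcript, meaning the proxies, the internal randomness and the queried values. An unqueried hypothesis $i$ is null with conditional probability at least $\bar\ell(Q_i)$. Therefore
$$\alpha\ge\mathrm{FDR}\ge\rho'\,\mathbb P_{\nu'}(\mathcal E)-o(1).$$

By the chain rule, the KL divergence between the two laws of the transcript is at most $J\,\mathbb E_\nu|\mathcal T|$. By data processing applied to $\mathcal E$, its limit inferior is at least $\log(\rho'/\alpha)$. ∎

**A reduction.** In any rule, round $\lambda$ down to the nearest point of $\{0\}\cup\operatorname{supp}(P)$. On the support of $\nu$, this only lowers the coefficient of $\mathbf 1\{p>\lambda\}$, so $Y$ does not increase there. All summands of $Y$ are nondecreasing in $p$, and hence have nonnegative conditional covariances. So $\sigma(Y)$ does not increase either.

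We may therefore assume that all designs have $C\le C_0$, where $C_0$ depends only on $\nu$. Let $\mathcal Y$ be the convex set of charges of such blind designs with $\nu\phi\ge d$. Write $s(Y)=\alpha d-\nu Y$, so that $\sup_{\mathcal Y}s=d\Delta(d)$. Below, $d\in[d_0/2,d_0)$, and implicit constants depend only on $\nu$ and $\alpha$.

**The lower bound.** We may assume that $V=V(d)$ is large. Put $W=2\alpha dV$. The convex set
$$\{(a,b):a\ge\sigma(Y),\ b\le s(Y)\text{ for some }Y\in\mathcal Y\}$$
is disjoint from the open convex set $\{b>a^2/W\}$. A separating line cannot be vertical. If its slope is $x$, its intercept is at most $-Wx^2/4$. Thus
$$x\,\sigma(Y)-s(Y)\ge Wx^2/4\qquad\text{for all }Y\in\mathcal Y .$$
Taking any $Y$ with $s(Y)>0$ shows that $0<x\le4C_0/W$.

Now $\sigma(Y)$ is the maximum of $\nu(gY)$ over the compact convex set of functions $g$ with $\mathbb E[g\mid Q]=0$ and $\mathbb E[g^2\mid Q]\le1$. By the minimax theorem, a single such $g$ satisfies $x\,\nu(gY)-s(Y)\ge Wx^2/4$ for all $Y\in\mathcal Y$.

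Since $g=O(1)$ and $x=O(1/V)$, the measure $\nu'=(1+xg)\nu$ is a probability law with the same support and $Q$-marginal as $\nu$. It satisfies
$$\frac{\rho_{\nu'}(d)}\alpha\ge1+\frac{Vx^2}2,\qquad\mathrm{KL}(\nu_q\|\nu'_q)\le\frac{x^2}2(1+O(x)).$$
The first inequality holds because $\nu'Y\ge\alpha d+Wx^2/4$ on $\mathcal Y$. The second follows by expanding $-\log(1+xg)$. Both $x$ and $Vx^2$ are $O(1/V)$, so Lemma 9 gives $n^*(d)\ge V-O(1)$.

**The upper bound.** We replace Step 4 by a more efficient audit that still satisfies (1). Fix a small $\eta>0$, and put $\zeta=\eta^2$ and $\Delta=\Delta(d)$.

*The design.* Take one design within $1$ of the infimum defining $V$, and another with $s\ge2d\Delta/3$. Mix them with weights $1-\eta$ and $\eta$. Then give a tiny weight to the rule that lists everything. Because $\sigma^2/s$ is convex where $s>0$, the resulting design satisfies
$$\nu\phi>d,\qquad\frac{\eta d\Delta}2\le s\le d\Delta,\qquad\frac{\sigma^2}{2\alpha ds}\le V+2+O(\eta/\Delta).\tag{5}$$
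Run Steps 1–3 with this design. Also output $\emptyset$ if $\delta_K>\alpha/2$, or if the set of observed proxy values differs from $\operatorname{supp}(Q)$.

*An unbiased estimate of $\xi$.* Let $\bar y_q$ and $\sigma_q$ be the conditional mean and standard deviation of $Y$ under $\nu_q$. Let $f_q$ be the observed frequency of the proxy value $q$. Draw $q$ with probability
$$a_q=\nu(Q=q)\,\frac{\sigma_q+\zeta}{\sigma+\zeta}.$$
Query a uniformly chosen $i$ with $Q_i=q$, and set
$$X=\sum_{q'}f_{q'}\bar y_{q'}+\frac{f_q}{a_q}\big(Y(q,P_i)-\bar y_q\big)-\tau .$$
Moments of $X$ are taken conditionally on the data. For any data, $\mathbb EX=\xi$ and $|X|\le C_1$. Under $\nu$, as $K\to\infty$, we have $\xi\to-s$, and $\mathbb EX^2$ converges to a limit that is at most $\sigma(\sigma+\zeta)+s^2$.

Put $v=\sigma(\sigma+\zeta)+4\zeta$. Choose $H\ge2C_1/\zeta$ large enough that
$$\beta:=\frac{(1+\zeta)^2v}{2\kappa H}\le1,$$
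and put $\xi_0=2\zeta^2/H$. Choose $n_0$ so that, for any data, the first two sample moments of $n_0$ draws of $X$ are both within $\min(\xi_0/2,\zeta)$ of their means with probability at least $1-\zeta$. The constants $C_1,H,\xi_0,n_0$ can be chosen to depend only on $\nu,\alpha,\eta$.

*The audit.* Take $n_0$ draws of $X$. If their mean is at most $\xi_0/2$ and their second moment is at most $v-2\zeta$, run audit (A). Otherwise run audit (B).

- **(A)** With probability $1-\beta$, pass at once. Otherwise take fresh draws of $X$, and pass when their sum first falls to $-H$ or below.
- **(B)** Run Step 4 with parameters $(\kappa/(2C),\tau/C)$.

*Validity.* By Theorem 3, it suffices to show that the audit fails with probability at least $\xi/(\kappa+\xi)$ whenever $\xi>0$. By Lemma 2, audit (B) fails with the larger probability $\xi/(\kappa/2+\xi)$.

Suppose first that $\xi\le\xi_0$ and $\mathbb EX^2\le v$. Let $\theta=2\xi/((1+\zeta)v)$. Since $v\ge4\zeta$, we have $\theta H\le\zeta$ and $e^{\theta C_1}\le1+\zeta$. Hence
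$$\mathbb Ee^{-\theta X}\le1-\theta\xi+\tfrac12\theta^2v(1+\zeta)=1 .$$
By the maximal inequality for nonnegative supermartingales, the sum ever reaches $-H$ with probability at most $e^{-\theta H}$. So audit (A) fails with probability at least
$$\beta(1-e^{-\theta H})\ge\frac{\beta\theta H}{1+\zeta}=\frac\xi\kappa .$$
In this case, both audits fail often enough.

Suppose instead that $\xi>\xi_0$ or $\mathbb EX^2>v$. Then audit (B) is chosen with probability at least $1-\zeta$. This suffices when $\zeta(\kappa+\xi)\le\kappa/2$. That condition holds for small $\eta$, because $\xi\le C_0$ and $\kappa\ge\alpha d_0/4$.

*Cost.* Take $d$ close enough to $d_0$ that $s^2<\zeta$. Under $\nu$, outside an event whose probability is exponentially small in $K$, the procedure reaches the audit, $\xi$ is as close to $-s$ as we wish, and $\mathbb EX^2\le v-3\zeta$. Both audits then pass almost surely, and (B) is chosen with probability at most $\zeta$.

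By Wald's identity, (A) costs at most $\beta(H+C_1)/|\xi|$ queries in expectation. By Lemma 2, (B) costs at most $2C_0/|\xi|$. Letting $K\to\infty$,
$$n^*(d)\le n_0+\frac{(1+\zeta)^3v}{2\alpha ds}+\frac{2C_0\zeta}s=n_0+\frac{\sigma^2}{2\alpha ds}+O(\zeta/s)\le V+n_0+2+O(\eta/\Delta).$$
The last inequality uses (5) and $\zeta=\eta^2$. Letting $d\uparrow d_0$ and then $\eta\downarrow0$ proves the upper bound.

**The order of $V$.** Since $\sigma\le C_0$, we always have $V=O(1/\Delta)$. Suppose that $\nu_q(P=1)\ge c>0$ for all $q$. Every blind design has $Y(q,1)\ge\phi(q)$ and $Y(q,1)\ge\bar y_q$, and also $\sigma_q\ge\sqrt c\,(Y(q,1)-\bar y_q)$. For the designs in the definition of $V$, this gives
$$\sigma\ge\sqrt c\,(\nu\phi-\nu Y)\ge\sqrt c\,(1-\alpha)d .$$
Hence $V\ge c(1-\alpha)^2/(2\alpha\Delta)$, which proves the last claim. ∎

### A.4 Proof of Theorem 7

For $a\in[0,1]$, let
$$\Psi(a)=\max_{D\in[0,1]}(a+D)(1-D)^m=\begin{cases}c_m(1+a)^{m+1},&am<1,\\ a,&am\ge1.\end{cases}$$
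The maximum is attained at $D=(1-am)_+/(m+1)\le1-a$. The function $\Psi$ is continuous, convex and strictly increasing, with $\Psi(0)=c_m$ and $\Psi(1)=1$.

We show that the boundary of the reproducible levels is $\Psi(a)=\alpha$ for p-values, and $c_m+(1-c_m)a=\alpha$ for e-values. Solving these equations gives the theorem.

**Sufficiency for p-values.** Suppose $\Psi(a)<\alpha$. Choose $a'\in(a,1)$ and $\delta>0$ with $\Psi(a')+\delta\le\alpha$. The null count $M(ak/K)$ is a sum of independent Bernoulli variables with mean at most $ak$. By Chernoff's bound, it exceeds $a'k$ with probability at most $e^{-ck}$, for some $c=c(a,a')>0$. Choose $k_0$ so that $\sum_{k\ge k_0}e^{-ck}\le\delta$.

Let $L$ be the output of BH at level $a$ on the proxies. If $|L|\ge k_0$, draw $m$ members of $L$ with replacement, and output $L$ if all of them have $P_i\le a|L|/K$. In every other case, output $\emptyset$. This reproduces BH when $\mathbf Q=\mathbf P$.

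Let $D$ be the fraction of $L$ that would fail the check. The check passes with probability $(1-D)^m$. Outside an event of probability $\delta$, any list with $|L|\ge k_0$ has $\mathrm{FDP}(L)\le a'+D$. Thus $\mathrm{FDR}\le\Psi(a')+\delta\le\alpha$.

**Necessity for p-values.** Let $a$ be reproducible. Fix $a'\in(0,a)$, $D\in[0,1-a]$ and a small $d>0$. Put
$$t=a'd,\qquad s=\frac{a'(1-d+Dd)}{1-t},$$
so that $s+D<1$. Draw each $Q_i$ independently, uniformly from $[0,t]$ with probability $d$ and uniformly from $(t,1]$ otherwise. If $Q_i>t$, let $i$ be null with $P_i=Q_i$. If $Q_i\le t$, independently make it one of three types:

- With probability $D$, a *corrupted* null, with $P_i$ uniform on $(t,1]$.
- With probability $s$, a null with $P_i=Q_i$.
- Otherwise, a non-null with $P_i=Q_i$.

By the choice of $s$, the null p-values are independent and exactly uniform given the null set.

Let $L$ be the output of BH at level $a$ on the proxies. Since $t<ad$, we have $|L|\ge\max(k_0,dK/2)$ with probability tending to one. Condition on such proxies.

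Compare the actual run with the run that has the same internal randomness and $\mathbf P=\mathbf Q$. The latter outputs $L$ and queries a set $\mathcal T_0$ with $\mathbb E|\mathcal T_0|\le m$. The two runs agree if $\mathcal T_0$ contains no corrupted hypothesis, which has conditional probability at least $(1-D)^{|\mathcal T_0|}$. Independently of this, each member of $L\setminus\mathcal T_0$ is null with probability at least $s+D$. By Jensen's inequality,
$$\mathbb E[\mathrm{FDP}\mid\mathbf Q]\ge(s+D)\big\{(1-D)^m-m/|L|\big\}.\tag{6}$$
Let $K\to\infty$, then $d\downarrow0$, and then $a'\uparrow a$. Maximizing over $D$ gives $\Psi(a)\le\alpha$.

**Sufficiency for e-values.** Let $L$ be the output of e-BH at level $a$ on the proxies. If $L$ is nonempty, draw $m$ of its members with replacement, and output $L$ only if all of them have $E_i\ge K/(a|L|)$.

The fraction of $L$ that is null and would pass this check is at most
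$$X=\min\Big\{1,\ \frac aK\sum_{i\in\mathcal N}E_i\Big\},$$
and $\mathbb EX\le a$. Hence $\mathrm{FDR}\le\mathbb E\,\Psi(X)\le c_m+(1-c_m)a$, where the second inequality uses the convexity of $\Psi$.

**Necessity for e-values.** Let $a$ be reproducible. Put $r=\lfloor\sqrt K\rfloor$, $a'=a(K-r)/K$ and $D=1/(m+1)$. Every $i>r$ is null, and each $i\le r$ is independently null with probability $D$. Given the null set, generate the data in one of two ways.

- With probability $a'$, set $F_i=E_i=\mathbf 1\{i>r\}/a'$.
- Otherwise, set $F_i=\mathbf 1\{i\le r\}\,K/(ar)$ and $E_i=F_i\,\mathbf 1\{i\notin\mathcal N\}$.

Every null e-value has mean at most $1$. In the first case the proxies are exact, so for large $K$ the procedure must reject precisely the $K-r$ nulls with $i>r$. Its FDP is then $1$. In the second case, the comparison that proved (6) applies with $L=[r]$ and $s=0$. Therefore
$$\alpha\ge a'+(1-a')\,D\big\{(1-D)^m-m/r\big\}.$$
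Letting $K\to\infty$ gives $a+(1-a)c_m\le\alpha$. ∎
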